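# FILL-IN IN THE SYMMETRIC PROCRUSTES PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.**

Minimising $\|AX-B\|$ over symmetric $n\times n$ matrices $X$ is an ordinary least squares problem with a sparse coefficient matrix $H$. Higham suggested that fill-in makes a $QR$ factorisation of $H$ too expensive. We prove three lower bounds on the size of an explicitly stored triangular factor. For generic $A$, the least number of nonzeros over all column orderings is exactly $n(n^2+1)/2+2\binom n4$. In any basis of the symmetric matrices chosen independently of $A$, the generic number is at least $cn^4$. Finally, for each $n$ and $K\ge1$ there is an $A$, with condition number bounded in terms of $K$ alone, for which every triangular preconditioner that brings the condition number of $H$ down to $K$ has at least $cn^4/K^4$ nonzeros, whatever the ordering.

*Mathematics Subject Classification:* Primary 65F50; Secondary 65F20, 65F08.

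*Keywords:* Symmetric Procrustes problem, Lyapunov equation, fill-in, incomplete factorisation.

## 1. Introduction.

Let $\mathcal S$ be the space of real symmetric $n\times n$ matrices, which has dimension $t=n(n+1)/2$, and consider the symmetric Procrustes (SP) problem

$$\min_{X\in\mathcal S}\|AX-B\|,\qquad A,B\in\mathbb R^{m\times n},\quad \operatorname{rank}(A)=n. \tag{1.1}$$

Here $\|\cdot\|$ is the Frobenius norm, with inner product $\langle X,Y\rangle=\operatorname{tr}(X^TY)$. If $x\in\mathbb R^t$ lists the unknowns $x_{ij}$, $i\le j$, then $\operatorname{vec}(AX)=Hx$ for a sparse $mn\times t$ matrix $H$. This formulation is due to Larson [10].

Higham [7] solved (1.1) by the singular value decomposition (SVD) of $A$. He observed that a $QR$ factorisation of $H$ could compete only if it needed $O(m^2n)$ operations and $O(mn)$ storage, and suggested, without proof, that fill-in rules this out. In this paper we examine three ways in which one might hope to avoid the fill-in: reordering the unknowns, changing the basis of $\mathcal S$, and accepting an approximate factor.

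The closest earlier work is in graph theory. Apart from the diagonal unknowns, the graph of $H^TH$ is the line graph of the complete graph. Grohe and Marx [3] showed that its treewidth has order $n^2$, and Harvey and Wood [5] found the exact value, which is $n^2/4+O(n)$. It follows that every ordering leaves at least $(1/32-o(1))n^4$ positions in the pattern of the triangular factor. This argument gives no lower bound for other bases, where cancellation has to be excluded. Nor does it apply to approximate factors: a graph Laplacian has a sparse approximate Choleski factor however large its treewidth [9].

In section 2 we find the exact minimum fill-in for generic $A$, and an ordering that minimises both the fill-in and the cost of Choleski factorisation. We then show that order $n^4$ nonzeros remain, for generic $A$, in every fixed basis of $\mathcal S$. This covers all the choices of orthonormal basis allowed in the formulation (2.12) of [7].

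In section 3 we turn to approximate triangular factors of $H$. We construct matrices $A$ for which a preconditioned condition number $K$ costs at least $cn^4/K^4$ nonzeros, even when the ordering, the pattern and the values are chosen with knowledge of $A$. Section 4 gives some counts and discusses the scope of the results.

Since $H^TH$ is the matrix of the form $\frac12\langle X,MX+XM\rangle$, where $M=A^TA$, the results also apply to symmetric Lyapunov equations with a positive definite coefficient.

We write $\operatorname{nnz}$ for the number of nonzeros, and $c,C$ for positive absolute constants that may change from line to line. A statement holds for *generic* $A$ if it holds outside the zero set of some nonzero polynomial.

## 2. Analysis.

For a basis $F_1,\dots,F_t$ of $\mathcal S$, let $H_F$ have columns $\operatorname{vec}(AF_e)$. The matrix $H$ is a special case. The triangular factor $R$ in a $QR$ factorisation of $H_F$, normalised to have positive diagonal, is the Choleski factor of

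$$H_F^TH_F=\big(\operatorname{tr}(F_eMF_f)\big),\qquad M=A^TA. \tag{2.1}$$

For $e\le f$, the entry $r_{ef}$ vanishes exactly when the minor of (2.1) in rows $1,\dots,e$ and columns $1,\dots,e-1,f$ vanishes. This minor is a polynomial in $A$. Thus each entry of $R$ is either zero for all positive definite $M$ or nonzero for generic $A$.

We begin with $H$ itself. The proof represents the unknowns by paths in a tree, a device used for line graphs in [6]. The optimal filled graph is, apart from the diagonal unknowns, the one given by the path decomposition in [5].

**THEOREM 1.** *For generic $A$ and every ordering of the columns of $H$,*

$$\operatorname{nnz}(R)\ge \frac{n(n^2+1)}2+2\binom n4 . \tag{2.2}$$

*Equality holds for the ordering*

$$x_{11},\dots,x_{nn};\quad x_{12};\quad x_{13},x_{23};\quad x_{14},x_{24},x_{34};\quad\dots \tag{2.3}$$

*This ordering also minimises the number of multiplications and divisions in the sparse Choleski factorisation of $H^TH$. The minimum is $n^6/120+O(n^5)$.*

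PROOF. The entry of $H^TH$ that couples $x_{ia}$ and $x_{ib}$, $a\ne b$, is $m_{ab}$. Unknowns with no common index are uncoupled. In the *filled graph* of an ordering, two unknowns are adjacent if and only if they are joined by a chain of couplings whose interior unknowns precede both [12]. The off-diagonal nonzeros of $R$ lie on edges of this graph.

If all off-diagonal entries of $M$ are negative, then each elimination step subtracts nonnegative numbers from nonpositive off-diagonal entries, so nothing cancels. Hence, for generic $A$, every edge of the filled graph gives a nonzero.

Fix an ordering. Regard $x_{ij}$ as an edge or loop on $\{1,\dots,n\}$ and insert these edges in order. Whenever two components merge, give them a common parent. This produces a binary tree with leaves $1,\dots,n$. Associate with $x_{ij}$ the path from leaf $i$ to leaf $j$, which is a single leaf if $i=j$.

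Suppose that the paths of two unknowns $e$ and $f$ meet, and that $e$ comes first. The component containing $e$ just after its insertion is the leaf set of a subtree, and this subtree contains the path of $e$. A path with both ends outside the subtree cannot enter it. So $f$ has an index in the component, and $e$ and $f$ are adjacent in the filled graph. The filled graph therefore contains the intersection graph of the paths.

We count the edges and triangles of the intersection graph. There are $n\binom n2$ pairs of unknowns with a common index. Of the three ways to split four leaves into two pairs, exactly two give paths that meet. There are thus $n\binom n2+2\binom n4$ edges, and adding the $t$ diagonal entries gives (2.2).

The number of triangles that use exactly a given set of indices depends only on the shape of the unrooted tree spanned by those leaves, with nodes of degree two suppressed. For each number of leaves up to five there is one shape. For six leaves there are two, and a triangle is a perfect matching of the leaves.

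* If the internal nodes lie on a path, the three leaves on one side of the middle edge must be matched with the other three. This gives 6 triangles.
* Otherwise the leaves form three pairs of siblings, and the matching must avoid all three pairs. This gives 8 triangles.

The number of triangles is therefore least for a tree whose internal nodes lie on a path.

The ordering (2.3) produces such a tree, and its filled graph equals the intersection graph. Indeed, the diagonal unknowns receive no fill. If $i<j<k<l$, a chain starting from $x_{ij}$ through earlier unknowns uses only indices at most $j$, so it cannot reach $x_{kl}$.

Finally, if row $e$ of $R$ has $c_e$ off-diagonal nonzeros, the operation count is

$$\sum_e c_e(c_e+3)/2=\sum_e\binom{c_e}2+2\sum_ec_e .$$

The later neighbours of each unknown form a clique, so this is the number of triangles plus twice the number of edges. Both are minimised by (2.3), and the total is $6\binom n6+O(n^5)$. ■

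For general sparse matrices the two minimisation problems in Theorem 1 are different [11].

In another basis, (2.1) need not have a useful graph or sign pattern. We argue instead that a sparse row of $R$ must stay in a fixed subspace of low dimension as $A$ varies.

**THEOREM 2.** *There is an absolute constant $c>0$ with the following property. Let $F_1,\dots,F_t$ be any basis of $\mathcal S$ that does not depend on $A$. Then for generic $A$ and every ordering of the columns of $H_F$, $\operatorname{nnz}(R)\ge cn^4$.*

PROOF. There are finitely many orderings, so it suffices to treat one. Let $w_e$ be the generic number of nonzeros in row $e$ of $R$, and let $w=\sum_e w_e\ge t$.

Let $E_1,\dots,E_t$ be the Gram–Schmidt orthonormalisation of the basis, with triangular factor $\tilde R$. Then $\tilde R=RS$ for a nonsingular $S$ independent of $M$. Identifying a row $(z_f)$ with $\sum_fz_fE_f$, we see that row $e$ of $\tilde R$ lies, for all $M$, in a fixed subspace $\mathcal U_e\subseteq\mathcal S$ of dimension $w_e$.

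Take $M=I+2\theta G$ with $G\in\mathcal S$ and $\theta$ small. In the new basis (2.1) is $I+\theta L$, where $l_{ef}=\langle E_e,GE_f+E_fG\rangle$. The Choleski equations give, for $f\ge e$,

$$\tilde r_{ee}\tilde r_{ef}=\delta_{ef}+\theta l_{ef}-\theta^2d_{ef}+O(\theta^3),\qquad d_{ef}=\sum_{g<\min(e,f)}l_{ge}l_{gf}.$$

Each Taylor coefficient of this row lies in $\mathcal U_e$. Combining those of orders zero and two,

$$Z_e:=d_{ee}E_e+2\sum_{f>e}d_{ef}E_f\in\mathcal U_e,\qquad \|Z_e\|\le2\|L\|_2^2\le8\|G\|_2^2 .$$

Put $Y_g=\sum_{f>g}l_{gf}E_f$ and

$$\Phi=\sum_e\langle Z_e,GE_eG\rangle=\sum_{e,f}d_{ef}\operatorname{tr}(E_fGE_eG)=\sum_g\operatorname{tr}(Y_gGY_gG). \tag{2.4}$$

Now let $G=\sum_a\xi_aE_a$, with independent standard normal $\xi_a$. Its distribution does not depend on the orthonormal basis, and it has the standard properties

$$\mathbb E\|G\|_2^4=O(n^2),\qquad \mathbb E(GYG)=\sum_aE_aYE_a=\tfrac12\big(Y+\operatorname{tr}(Y)I\big)\quad(Y\in\mathcal S). \tag{2.5}$$

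We estimate $\mathbb E\Phi$ from both sides.

*Upper bound.* Let $F\in\mathcal S$ have unit norm. Then $\langle F,GE_eG\rangle$ is a quadratic form in $\xi$ whose matrix is a compression of $E_e\otimes F$. That matrix has Frobenius norm at most 1, so the form has variance at most 2. Also, (2.5) and $\sum_e\operatorname{tr}(E_e)^2=n$ give

$$\sum_e\|\mathbb E(GE_eG)\|^2=(t+2n+n^2)/4\le t .$$

Hence the expected squared norms of the projections of $GE_eG$ on $\mathcal U_e$ sum to at most $2w+t\le3w$. By the Cauchy–Schwarz inequality,

$$\mathbb E\Phi\le Cn^2\sqrt w . \tag{2.6}$$

*Lower bound.* Since $l_{gf}=\langle G,E_gE_f+E_fE_g\rangle$,

$$N_g:=\mathbb E(Y_gG)=Q_gE_g+V_g,\qquad Q_g=\sum_{f>g}E_f^2,\qquad V_g=\sum_{f>g}E_fE_gE_f .$$

The Gaussian fourth moment $\mathbb E\operatorname{tr}(Y_gGY_gG)$ is a sum over the three pairings of its factors. Two pairings each give $\operatorname{tr}(N_g^2)$. The third pairs $G$ with $G$, and is nonnegative by (2.5). Thus

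$$\mathbb E\Phi\ge2\sum_g\operatorname{tr}(N_g^2). \tag{2.7}$$

We first show that the $V_g$ are negligible. For a set $J$ of indices, the map $Y\mapsto\sum_{f\in J}E_fYE_f$ has matrix $\sum_{f\in J}E_f\otimes E_f$, whose squared Frobenius norm is $|J|$. Divide $1,\dots,t$ into at most $n$ consecutive blocks of length at most $n$. The part of $V_g$ coming from the block of $g$ has squared norm at most $n$. The part coming from later blocks is given by one map for all $g$ in a block. As the $E_g$ are orthonormal, its squared norms sum to at most $t$ over that block. Therefore

$$\sum_g\|V_g\|^2\le4nt. \tag{2.8}$$

Let $\nu=(n+1)/2$, so that $t=n\nu$. The positive semidefinite matrices $Q_g$ decrease from $Q_0=\nu I$ to $Q_t=0$, and $Q_{g-1}-Q_g=E_g^2$. Consequently

$$\operatorname{tr}(Q_{g-1}^2-Q_g^2)\le2\operatorname{tr}(Q_gE_g^2)+1,\qquad \operatorname{tr}(Q_{g-1}^3-Q_g^3)\ge3\operatorname{tr}(Q_g^2E_g^2).$$

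Summation gives

$$\sum_g\operatorname{tr}(Q_gE_g^2)\ge t(\nu-1)/2,\qquad\sum_g\operatorname{tr}(Q_g^2E_g^2)\le t\nu^2/3 .$$

We insert these bounds in the sum over $g$ of

$$0\le\|Q_gE_g+E_gQ_g-\nu E_g\|^2=2\operatorname{tr}\big((Q_gE_g)^2\big)+2\operatorname{tr}(Q_g^2E_g^2)-4\nu\operatorname{tr}(Q_gE_g^2)+\nu^2$$

and obtain

$$\sum_g\operatorname{tr}\big((Q_gE_g)^2\big)\ge t\nu^2/6-t\nu=n^4/48-O(n^3).$$

Since $\|Q_gE_g\|\le\nu$, (2.7) and (2.8) now give $\mathbb E\Phi\ge n^4/24-O(n^{7/2})$, uniformly in the basis. Comparison with (2.6) proves the theorem for large $n$. For the remaining $n$ we use $w\ge t$ and decrease $c$. ■

## 3. Approximation.

We return to the matrix $H$. By a *triangular preconditioner* we mean a nonsingular $T\in\mathbb R^{t\times t}$ that becomes upper triangular after some permutations of its rows and columns. This includes the nonsingular factors produced by incomplete $QR$ and Choleski factorisations, with any pivoting and dropping rules. The quality of $T$ is measured by $\kappa_2(HT^{-1})$, the ratio of the extreme singular values.

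A bound that depends only on $n$ can be attained without any fill-in.

**THEOREM 3.** *Relabel the indices so that $A=QDU$ is a $QR$ factorisation with column pivoting, where $D$ is diagonal and $U$ is unit upper triangular. Let $Tx$ list the entries of the upper triangle of $DUX$. Then $T$ is a triangular preconditioner within the generic pattern of $H^TH$, and*

$$\kappa_2(HT^{-1})\le\sqrt2\,\kappa_2(U)\le n2^n .$$

PROOF. Let $Y=DUX$, and let a subscript $+$ denote the upper triangular part. For $i\le j$, $y_{ij}$ is $d_ix_{ij}$ plus a combination of the $x_{lj}$ with $l>i$. These share an index with $x_{ij}$ and follow it in the lexicographic order of sorted pairs. This proves the first assertion.

Put $V=YU^T=D(UXU^T)$. Pivoting gives $|d_1|\ge\dots\ge|d_n|$, so $|v_{ji}|\le|v_{ij}|$ for $i<j$. Also $V_+=(Y_+U^T)_+$. Hence

$$\|Y_+\|\le\|Y\|\le\sqrt2\,\|U^{-1}\|_2\|V_+\|\le\sqrt2\,\kappa_2(U)\|Y_+\| ,$$

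where $\|Y\|=\|Hx\|$ and $\|Y_+\|=\|Tx\|$. Finally, $|u_{ij}|\le1$ implies $\|U\|_2\le n$ and $\|U^{-1}\|_2\le2^{n-1}$. ■

We will show that a bound independent of $n$ costs order $n^4$ nonzeros in the worst case. The examples are built from random subspaces. We use three facts about an $a\times b$ matrix $G$, $a\ge b\ge2$, with independent standard normal entries.

* **(G1)** $\mathbb E\sigma_{\max}\le\sqrt a+\sqrt b$ and $\mathbb E\sigma_{\min}\ge\sqrt a-\sqrt b$. A function of $G$ that is 1-Lipschitz in the Frobenius norm exceeds its mean by $u>0$ with probability at most $\exp(-u^2/2)$ [2].
* **(G2)** With $d=a-b+1$ and $x>0$, the probability that $\sigma_{\min}\le xd/(3\sqrt a)$ is at most $x^d$ ([1]; see [4, Prop. A.3]).
* **(G3)** If $a=b$ and $1\le d\le a/2$, the $d$th smallest singular value is at most $Cd/\sqrt a$, except with probability at most $C\exp(-cd^2)$ [13].

Fix a small absolute constant $\alpha>0$, and then a sufficiently small $c_0$ and a sufficiently large $C_0$. The constants $C$ in Lemma 1 are unaffected by decreasing $c_0$. For an integer $h$ with $\sqrt{C_0n}\le h\le c_0n$, put

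$$k=\lceil(1-\alpha)n\rceil,\qquad\gamma=h/n,\qquad s=\lfloor h^2/n\rfloor,\qquad\eta=3^{-n/s}\frac{s}{9n}. \tag{3.1}$$

Note that $n\ge C_0$, $\gamma^2n/2\le s\le\gamma h$ and $\exp(-C/\gamma^2)\le\eta<1$. All projectors below are orthogonal.

**LEMMA 1.** *There are projectors $\Pi_1\le\Pi_2$ on $\mathbb R^n$, of ranks $k$ and $k+h$, with the following properties. In* (a) *and* (b), *$\Pi$ is either projector and $r$ is its rank.*

(a) *If $y$ has at most $2\alpha n$ nonzeros then $\|\Pi y\|^2\ge\frac34\|y\|^2$.*

(b) *If $y$ has at most $r-s$ nonzeros then $\|\Pi y\|\ge\eta\|y\|$. If $N$ is a set of at least $r+s$ indices, then every $u\in\operatorname{range}(\Pi)$ equals $\Pi y$ for some $y$ supported in $N$ with $\|y\|\le\|u\|/\eta$.*

(c) *For every set $N$ of at most $k+31h$ indices there is a projector $P\le\Pi_1$ of rank $7h$ such that $\|Py\|\le C\gamma^{3/2}\|y\|$ whenever $y$ has at most $s$ nonzeros, all in $N$.*

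PROOF. Let $G_2$ be an $n\times(k+h)$ Gaussian matrix, let $G_1$ consist of its first $k$ columns, and let $\Pi_i$ project on $\operatorname{range}(G_i)$. A set in brackets selects rows. We show that each property fails with a probability that tends to zero with $n$, uniformly in $h$. By (G1) we may assume that $\|G_2\|_2\le3\sqrt n$ and $\sigma_{\min}(G_1)\ge\alpha\sqrt n/4$.

(a): It suffices to treat $\Pi_1$. The matrix $I-\Pi_1$ is distributed as the projector on the range of an $n\times(n-k)$ Gaussian matrix $W$. If $y$ is supported in $N$, its projection has norm at most $\|W[N]\|_2\|y\|/\sigma_{\min}(W)$. For small $\alpha$, (G1) and a union bound give $\sigma_{\min}(W)\ge\sqrt n/2$ and $\|W[N]\|_2\le\sqrt n/4$ for all $|N|\le2\alpha n$.

(b): Apply (G2) with $x=3^{-n/s}$ to $G_i[N]$, or its transpose, for every $N$ of size $r\pm s$. Each failure probability is at most $3^{-n}$, and there are at most $2^n$ sets. Dividing by $\|G_i\|_2$, we find that the rows $N$ of an orthonormal basis matrix for $\operatorname{range}(G_i)$ have full rank and smallest singular value at least $\eta$. Both assertions follow.

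(c): We may take $|N|=k+31h$. It is enough to bound the failure probability for one $N$ by $C3^{-n}$.

Delete $31h$ rows from $G_1[N]$ and apply (G3) with $d=45h$. By interlacing, the $14h$ smallest singular values of $G_1[N]$ are at most $C\gamma\sqrt n$. The failure probability is small enough because $h^2\ge C_0n$.

The corresponding left singular subspace is uniformly distributed, so it has the distribution of the range of an $|N|\times14h$ Gaussian matrix $W$. By (G2) with $x=1/9$, $\sigma_{\min}(W)\ge\sqrt n/54$ except with probability at most $3^{-n}$. Let $q=\lceil n/h\rceil\le7h$ and

$$\phi(W)=\max\Big(\sum_{i=1}^q\|W[S_i]v_i\|^2\Big)^{1/2},$$

where the maximum is over orthonormal $v_1,\dots,v_q$ and sets $S_i$ of size $s$. The function $\phi$ is 1-Lipschitz. By (G1) and a union bound,

$$\mathbb E\phi\le\sqrt q\;\mathbb E\max_{|S|=s}\|W[S]\|_2\le C\sqrt q\,\big(h+s\log(3n/s)\big)^{1/2}\le C\sqrt n .$$

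Hence $\phi\le C\sqrt n$ except with probability at most $3^{-n}$.

Choose $v_1,v_2,\dots$ successively to maximise $\max_S\|W[S]v\|$ over unit vectors orthogonal to the earlier ones. The maxima do not increase, so the $q$th is at most $\phi/\sqrt q\le C\sqrt h$. It follows that the left singular subspace contains a subspace of dimension $7h$ on which $\|u[S]\|\le C\sqrt\gamma\|u\|$ for all $S\subseteq N$ of size $s$.

Write these vectors as $u=G_1[N]v$, with $v$ in the corresponding right singular subspace, and let $P$ project on the space of vectors $z=G_1v$. Then

$$\|z[S]\|\le C\gamma^{3/2}\sqrt n\,\|v\|\le C\gamma^{3/2}\|z\| ,$$

which gives (c) on transposing. ■

The next lemma says that a sparse $Z$ can have $\Pi Z\Pi$ small only if it is close to a combination of a few long rows and columns. It is a real, quantitative analogue of product expansion for tensor codes; see [8].

**LEMMA 2.** *Let $\Pi$ be $\Pi_1$ or $\Pi_2$, of rank $r$, and let $Z\in\mathcal S$ have at most $\alpha ns$ nonzeros. Then*

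$$Z=Y+Y^T+E,\qquad\Pi Y=0,\qquad\|E\|\le6\|\Pi Z\Pi\|/\eta ,$$

*where $Y$ has at most $s$ nonzero columns, and column $j$ of $Y$ is zero unless column $j$ of $Z$ has more than $r-2s$ nonzeros.*

PROOF. Put $\delta=\|\Pi Z\Pi\|$. Let $S$ index the columns of $Z$ with more than $\alpha n$ nonzeros, so that $|S|\le s$. Let $J$ consist of the columns $S$ of the identity, and obtain $Z_0$ from $Z$ by setting the rows and columns in $S$ to zero.

Let $\Pi'$ project on $\{x\in\operatorname{range}(\Pi):J^Tx=0\}$. For a column $y$ of $Z_0$, Lemma 1(a) gives

$$\|\Pi'y\|^2=\min_z\|\Pi(y+Jz)\|^2\ge\tfrac34\|y\|^2 .$$

Since $\Pi'Z\Pi'=\Pi'Z_0\Pi'$,

$$\delta^2\ge\|\Pi'Z_0\Pi'\|^2\ge\|Z_0\|^2-2\|(I-\Pi')Z_0\|^2\ge\tfrac12\|Z_0\|^2 .$$

For every skew-symmetric $\Omega$ we have

$$Z-Z_0=WJ^T+JW^T,\qquad W=ZJ-\tfrac12JJ^TZJ+J\Omega .$$

Choose $\Omega$ to minimise $\|\Pi W\|$. Then $J^T\Pi W$ is symmetric, and so

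$$\|\Pi(Z-Z_0)\Pi\|^2=2\|\Pi WJ^T\Pi\|^2+2\|J^T\Pi W\|^2\ge\tfrac32\|\Pi W\|^2,$$

again by Lemma 1(a). The left side is at most $(1+\sqrt2)^2\delta^2$, whence $\|\Pi W\|\le2\delta$.

Let $w_j$, $j\in S$, be the columns of $W$. If column $j$ of $Z$ has at most $r-2s$ nonzeros, then $w_j$ has at most $r-s$, so $\|w_j\|\le\|\Pi w_j\|/\eta$. In this case put $y_j=0$. For the other $j\in S$ put $y_j=(I-\Pi)w_j$, and for $j\notin S$ put $y_j=0$. Then $\|WJ^T-Y\|\le2\delta/\eta$, and $\|E\|\le\sqrt2\delta+4\delta/\eta$. ■

**THEOREM 4.** *For every $n$ and $K\ge1$ there is a symmetric positive definite $A\in\mathbb R^{n\times n}$, with at most three distinct eigenvalues and $\kappa_2(A)\le\exp(CK^2)$, such that every triangular preconditioner $T$ with $\kappa_2(HT^{-1})\le K$ satisfies*

$$\operatorname{nnz}(T)\ge cn^4/K^4 . \tag{3.2}$$

PROOF. We examine a suitable trailing block of $T$. If few rows of $T$ are dense, the pattern of the unknowns in this block has little more than $k$ long columns. Lemma 1(c) then supplies many directions that the sparse rows detect too weakly.

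Let $h=\lfloor c_0n/K\rfloor$. If $h^2<C_0n$ then $n^4/K^4=O(n^2)$, and (3.2) holds with $A=I$ because $\operatorname{nnz}(T)\ge t$. Otherwise we use (3.1) and Lemma 1, noting that $c_0/2\le\gamma K\le c_0$. Define

$$A=\varepsilon^2\Pi_1+\varepsilon\Pi_*+(I-\Pi_2),\qquad\Pi_*=\Pi_2-\Pi_1,\qquad\varepsilon=\gamma^3\eta^3 .$$

Then $\kappa_2(A)=\varepsilon^{-2}\le\exp(CK^2)$. Define a self-adjoint operator on $\mathcal S$ by

$$\mathcal DZ=\varepsilon^{-2}\Pi_1Z\Pi_1+\varepsilon^{-1}(\Pi_2Z\Pi_2-\Pi_1Z\Pi_1)+(Z-\Pi_2Z\Pi_2).$$

In an eigenbasis of $A$, the operator $\mathcal D^{-1}$ multiplies the $(i,j)$ entry by the larger of the $i$th and $j$th eigenvalues. Hence $\|AX\|\le\|\mathcal D^{-1}X\|\le\sqrt2\|AX\|$.

Write $(Tx)_e=\langle Z_e,X\rangle$ with $Z_e\in\mathcal S$, and put $F_e=\mathcal DZ_e$. After scaling $T$, the square map $X\mapsto(\langle F_e,X\rangle)_e$ has all its singular values in $[1,2K]$. So does its adjoint:

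$$\|a\|\le\Big\|\sum_ea_eF_e\Big\|\le2K\|a\|\qquad(a\in\mathbb R^t). \tag{3.3}$$

In particular,

$$\|\Pi_1Z_e\Pi_1\|\le2K\varepsilon^2,\qquad\|\Pi_2Z_e\Pi_2\|\le2K\varepsilon . \tag{3.4}$$

Call row $e$ *dense* if $Z_e$ has more than $\alpha ns$ nonzeros, and *sparse* otherwise. If more than $h^2$ rows are dense then $\operatorname{nnz}(T)\ge h^2\alpha ns/2\ge\alpha h^4/4$, which gives (3.2). We assume that at most $h^2$ rows are dense and derive a contradiction.

*Choice of the trailing block.* By triangularity, we can number the rows so that, for each $\tau$, the matrices $Z_1,\dots,Z_\tau$ form a basis of the space $\mathcal V$ of symmetric matrices supported in a pattern $\Gamma$. The pattern gains one unknown each time $\tau$ increases. Thus the number $d_j$ of its positions in column $j$ rises from 0 to $n$ in steps of at most one.

Fix the first $\tau$ for which at least $k-h$ columns have $d_j\ge k+h-2s$. There is then a set $L$ of exactly $k-h$ indices with

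$$d_j\ge k+h-2s\quad(j\in L),\qquad d_j\le k+h-2s\quad(j\notin L). \tag{3.5}$$

Let $\sum'$ denote a sum over the sparse rows $e\le\tau$. Let $Z^\circ$ denote $Z$ with the rows and columns in $L$ set to zero, and define $\Gamma^\circ$ similarly. Let $J$ consist of the columns $L$ of the identity, and put $\Theta=\Pi_2J$. By Lemma 1(b), both $\Theta$ and $\Pi_1J$ have smallest singular value at least $\eta$.

Add at most $3s$ positions to each column $j\in L$, together with their transposes, so that these columns have at least $k+h+s$ positions. This enlarges $\mathcal V$ to a space $\mathcal V'$ with $\dim\mathcal V'-\dim\mathcal V\le3sn\le3h^2$.

Given an $n\times(k-h)$ matrix $U=\Pi_2U$, solve $\Pi_2Y=U$ column by column, taking the solution of least norm supported in the corresponding enlarged column. Put $\Lambda(U)=YJ^T+JY^T$. By Lemma 1(b), $\Lambda$ is a linear map into $\mathcal V'$ with

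$$\Pi_2\Lambda(U)\Pi_2=U\Theta^T+\Theta U^T,\qquad\Lambda(U)^\circ=0,\qquad\|\Lambda(U)\|\le2\|U\|/\eta . \tag{3.6}$$

We will twice use the following fact: if a linear map $a\mapsto\sum' a_eM_e$ is bounded below by $\beta$ on a subspace of dimension $h^2$, then $\sum'\|M_e\|^2\ge\beta^2h^2$.

*The pattern $\Gamma^\circ$ contains fewer than $8h^2$ unknowns.* Suppose not. Let $\Theta^+$ be the pseudo-inverse of $\Theta$, and let $\Pi_0=\Pi_2-\Theta\Theta^+$, a projector of rank $2h$. For symmetric $V$ supported in $\Gamma^\circ$, put

$$U=(\Pi_2-\tfrac12\Theta\Theta^+)V(\Theta^+)^T,\qquad Z=V-\Lambda(U).$$

By (3.6),

$$Z\in\mathcal V',\qquad Z^\circ=V,\qquad\Pi_2Z\Pi_2=\Pi_0V\Pi_0,\qquad\|Z\|\le3\|V\|/\eta^2 .$$

Require that $\Pi_0V\Pi_0=0$, that $Z\in\mathcal V$, and that the expansion of $Z$ in $Z_1,\dots,Z_\tau$ involve no dense row. These are at most $3h^2+3h^2+h^2$ linear conditions, so they hold on a space of matrices $V$ of dimension at least $h^2$.

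On this space $Z=\sum' a_eZ_e$ and $\mathcal DZ=Z$. Hence $\|a\|\le3\|V\|/\eta^2$ by (3.3), while $V=\sum' a_eZ_e^\circ$. It follows that

$${\sum}'\|Z_e^\circ\|^2\ge h^2\eta^4/9 .$$

On the other hand, apply Lemma 2 with $\Pi_2$ to a sparse $Z_e$, $e\le\tau$. By (3.5) the nonzero columns of $Y$ lie in $L$, so (3.4) gives $\|Z_e^\circ\|\le12K\varepsilon/\eta$. There are at most $n^2$ terms, and so $\gamma\eta^3\le36K\varepsilon$. This says that $1\le36K\gamma^2\le36c_0^2$, which is false.

*Few columns are long.* Let $N=\{j:d_j>k-2s\}$. Each column in $N\setminus L$ has more than $h-2s\ge h/2$ positions in $\Gamma^\circ$, which has fewer than $16h^2$ positions in all. Therefore $|N|\le k+31h$. Let $P$ be the projector that Lemma 1(c) gives for $N$.

*The sparse rows must detect $P$.* For $n\times(k-h)$ matrices $U=\Pi_*U$, put

$$Z=\Lambda(U),\qquad W=\Pi_*Z\Pi_1=UJ^T\Pi_1 .$$

Then $\Pi_1Z\Pi_1=0$, $\|W\|\ge\eta\|U\|$ and $\|Z\|\le2\|W\|/\eta^2$.

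The range of $\Pi_1J$ has codimension $h$ in the range of $\Pi_1$, so it meets the range of $P$ in dimension at least $6h$. Thus $W=WP$ on a space of matrices $U$ of dimension at least $6h^2$. Require also that $\Pi_*Z\Pi_*=0$, that $Z\in\mathcal V$, and that the expansion of $Z$ involve no dense row. These are at most $h^2+3h^2+h^2$ conditions, leaving dimension at least $h^2$.

On this space write $\varepsilon Z=\sum' a_eZ_e$. Then

$${\sum}'a_eF_e=W+W^T+\varepsilon(Z-\Pi_2Z\Pi_2).$$

The right side has norm at most $(\sqrt2+2\varepsilon/\eta^2)\|W\|\le2\|W\|$, so $\|a\|\le2\|W\|$ by (3.3). Multiplying by $\Pi_*$ on the left and $P$ on the right gives $W=\sum' a_e\Pi_*F_eP$. Hence

$${\sum}'\|\Pi_*F_eP\|^2\ge h^2/4 . \tag{3.7}$$

*The sparse rows cannot detect $P$.* Apply Lemma 2 with $\Pi_1$ to a sparse $Z_e$, $e\le\tau$. Since $Y^T\Pi_1=0$, (3.4) gives

$$\Pi_*F_e\Pi_1=\varepsilon^{-1}\Pi_*Z_e\Pi_1=Y'\Pi_1+E',\qquad Y'=\varepsilon^{-1}\Pi_*Y,\qquad\|E'\|\le12K\varepsilon/\eta\le12K\gamma^3 .$$

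Each row of $Y'$ has at most $s$ nonzeros, all in $N$. Parts (c) and (a) of Lemma 1 show that $\|Y'P\|\le C\gamma^{3/2}\|Y'\Pi_1\|$. Therefore

$$\|\Pi_*F_eP\|\le C\gamma^{3/2}\|\Pi_*F_e\Pi_1\|+CK\gamma^3 .$$

By (3.3), the map $a\mapsto\sum_ea_e\Pi_*F_e\Pi_1$ has norm at most $2K$. Its rank is at most $hk$, so $\sum_e\|\Pi_*F_e\Pi_1\|^2\le4K^2hn$. Consequently

$${\sum}'\|\Pi_*F_eP\|^2\le CK^2(\gamma^3hn+\gamma^6n^2)\le CK^2\gamma^2h^2\le Cc_0^2h^2 .$$

This constant $C$ does not depend on $c_0$. For small enough $c_0$ we have a contradiction with (3.7). ■

Appending zero rows to $A$ gives the same result for every $m\ge n$.

## 4. Example and discussion.

The table shows the generic numbers of nonzeros given by Theorem 1 for three values of $n$.

| $n$ | Upper triangle of $H^TH$ | $R$, best ordering | Full triangle |
|---:|---:|---:|---:|
| 3 | 15 | 15 | 21 |
| 10 | 505 | 925 | 1,540 |
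| 100 | 500,050 | 8,342,500 | 12,753,775 |

For $n=3$, the size of the example in [7], fill-in can be avoided altogether. For large $n$ the best ordering needs about two thirds of the storage and two fifths of the arithmetic of a dense Choleski factorisation. The ordering displayed in [7] saves nothing to leading order. Its first $n$ unknowns are mutually coupled and involve every index, so the remaining triangle fills completely.

Theorem 2 confirms Higham's suggestion in every fixed basis. For generic $A$, an explicit $R$ does not fit in $O(mn)$ storage if $m=o(n^3)$, and it cannot be written down in $O(m^2n)$ operations if $m=o(n^{3/2})$. By the Cauchy–Schwarz inequality applied to the row counts, sparse Choleski factorisation takes order $n^6$ operations in any such basis. Theorems 1 and 4 together show that, for each fixed $K$, the worst-case size of the sparsest triangular preconditioner for $H$ has order exactly $n^4$.

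These bounds count explicitly stored entries, and do not apply to factors held implicitly. The restriction in Theorem 2 to a basis independent of $A$ is necessary, since the basis built from the right singular vectors of $A$ makes $R$ diagonal. This is the basis used by the SVD method of [7].

We do not know whether the exact bound (2.2) holds in every fixed basis. In Theorem 4 some dependence on $K$ is unavoidable, by Theorem 3, but we do not claim that the exponent 4 or the bound on $\kappa_2(A)$ is best possible.
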